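# A Short Proof of the Conditional Importance Sampling Theorem under a Sharp Non-Explosion Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kim and Shkolnik introduced a change of measure for counting processes with stochastic intensities. Their main theorem asserts that it makes the first $k$ arrivals uniform order statistics, while preserving the rule that selects each event's type and the martingales that do not jump at arrivals. We derive all five parts of the theorem from one conditional expectation formula, proved by induction over the arrivals. We assume that the intensity does not explode between arrivals, expressed as a tail condition on its integral. This assumption is absent from the original statement, which is false without it. We show that it is also necessary, so the proof covers every model for which the original statement is true.

## 1. Introduction

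Many questions about defaults, insurance claims and queues reduce to the probability of seeing at least $k$ events by a date $T$. When this probability is small, direct simulation rarely produces a useful path. Kim and Shkolnik [KS21] address this with *conditional importance sampling* (cIS): place $k$ arrivals uniformly on $[0,T]$, run the rest of the model around them, and correct with a likelihood weight. Their Theorem 3.1 justifies the procedure.

The only earlier proof we know is the one in [KS21]. It invokes a result of Giesecke and Shkolnik [GS22] to obtain measures under which the arrivals are Poisson. It conditions these measures on the rare event and sends the Poisson rate to zero. The limit is then analyzed with the portmanteau theorem, Meyer's time-change theorem and the Girsanov–Meyer theorem.

This note gives a direct proof, with no auxiliary measures, weak limits or time change. We compute the conditional expectation of the cIS density times a function of the arrival times, integrating out one arrival at a time. At time zero, the resulting formula gives the total mass and the law of the arrivals. At an arrival time, it gives the law of the event's type. At a fixed time, it gives the preservation of martingales.

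The theorem cannot be proved exactly as printed, because a single uniformly distributed event time is a counterexample. We therefore add a non-explosion condition and prove that it is equivalent to the theorem's first assertion. No true case of the theorem is lost. The condition holds for bounded intensities and for models built by time scaling from locally integrable interarrival intensities.

The ingredients have precedents. The survival process in our proof is the density used by Collin-Dufresne, Goldstein and Hugonnier [CGH04] to price defaultable claims; see also Schönbucher's survival measure [Sch00]. Measuring its loss of mass by a tail probability follows the classical argument for continuous local martingales [AGY80]. When the filtration is generated by the arrival times alone, our formula is a form of the usual point process likelihood [DVJ03, Section 7.2]. The counterexample rests on a single-jump strict local martingale of the kind classified by Herdegen and Herrmann [HH16]. Sokol and Hansen [SH15] give exponential moment criteria for more general changes of intensity. The cIS measure and its five properties are due to [KS21]. Our contribution is the direct argument and the exact range of validity.

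Section 2 fixes the setting, Section 3 states the theorem, and Section 4 shows that its hypothesis is necessary. Section 5 concludes, and Appendix A contains the proofs.

## 2. Problem Formulation

**2.1. Preliminaries.** We use the setting of [KS21]. The filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\},\mathrm P)$ satisfies the usual conditions, and $\mathrm E$ denotes expectation under $\mathrm P$. Martingales and Brownian motions are relative to $\{\mathcal F_t\}$.

The stopping times $T_1,\dots,T_n$ are distinct, finite and totally inaccessible, hence positive. Each indicator $N^i_t=1_{\{T_i\le t\}}$ has intensity $p^i=X^i(1-N^i)$, where $X^i>0$ is adapted, integrable and càdlàg. That is, $N^i_t-\int_0^tp^i_s\,ds$ is a martingale. Put $\overline N=\sum_iN^i$ and $\overline p=\sum_ip^i$. Let $0=\tau_0<\tau_1<\dots<\tau_n$ be the ordered event times, and let $I_j$ be the index of the event at $\tau_j$.

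Our main tool is the *compensation formula* [Bre81, Chapter II]. For predictable $H\ge0$,

$$
\mathrm E\big(H_{\tau_j}1_{\{I_j=i\}}\big)=\mathrm E\int_{\tau_{j-1}}^{\tau_j}H_t\,p^i_t\,dt,
\qquad
\mathrm E\big(H_{\tau_j}\big)=\mathrm E\int_{\tau_{j-1}}^{\tau_j}H_t\,\overline p_t\,dt. \tag{1}
$$

Inside a $dt$-integral, a càdlàg process may be exchanged for its left limit. Since $\overline p>0$ on $[0,\tau_n)$, taking $H_t=1_{\{\overline p_{t-}=0\}}$ shows that $\overline p_{\tau_j-}>0$ almost surely. Quotients with zero denominator are set to zero.

Besides optional sampling and Lévy's characterization of Brownian motion, we use the following textbook facts [DM78, Pro05].

* For a finite stopping time $\nu$, the $\mathcal F_{\nu-}$-measurable variables are exactly the values $H_\nu$ of predictable processes.
* Integrating a locally bounded predictable process against a local martingale gives a local martingale. A nonnegative local martingale starting at $1$ is a supermartingale, and is a martingale if its mean is constant.
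* If $M$ and $D$ are local martingales, $M_0=0$ and $D$ has finite variation, then $M_tD_t-\sum_{s\le t}\Delta M_s\Delta D_s$ is a local martingale.

**2.2. Objective.** Fix $T>0$ and $1\le k\le n$. The event of interest is $\mathcal E_k=\{\overline N_T\ge k\}$. We want to determine when the cIS measure for $\mathcal E_k$ has the properties claimed in [KS21]. The answer depends on the intensity accumulated while waiting for the $j$th arrival,

$$
\xi^j_t=\int_{t\wedge\tau_{j-1}}^{t\wedge\tau_j}\overline p_s\,ds .
$$

Every model satisfies $\mathrm P(\xi^j_t>x)\le e^{-x}$; see (2) below. The *non-explosion condition* requires that

$$
\mathrm P(\xi^j_t>x)=o(e^{-x})\quad\text{as }x\to\infty,\qquad\text{for all }1\le j\le k\text{ and }t<T. \tag{NE}
$$

Example 1 explains the name.

## 3. Conditional Importance Sampling Measure

Following [KS21], define

$$
\mathcal L_k=\frac{T^k}{k!}\exp\Big(-\int_0^{\tau_k}\overline p_s\,ds\Big)\prod_{j=1}^k\overline p_{\tau_j-},
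\qquad
\mathrm Q_k(A)=\mathrm E\Big(\frac{1_{A\cap\mathcal E_k}}{\mathcal L_k}\Big).
$$

We allow all $A\in\mathcal F$, so that part (v) below makes sense on the whole time axis. The measure in [KS21] is the restriction to $\mathcal F_{\tau_k}$. Write $\boldsymbol\tau=(\tau_1,\dots,\tau_k)$ and $\mathcal H_t=\mathcal F_t\vee\sigma(\boldsymbol\tau)$.

**Theorem 3.1.** *In the setting of Section 2.1, assume (NE). Then:*

*(i) $\mathrm Q_k$ is a probability measure.*

*(ii) $\mathrm P(\mathcal E_k)=\mathrm E^{\mathrm Q_k}(\mathcal L_k)$.*

*(iii) Under $\mathrm Q_k$, the vector $\boldsymbol\tau$ has the joint law of the order statistics of $k$ independent uniform variables on $[0,T]$.*

*(iv) For $1\le j\le k$ and $1\le i\le n$,*

$$
\mathrm Q_k(I_j=i\mid\mathcal H_{\tau_j-})=\mathrm P(I_j=i\mid\mathcal F_{\tau_j-})=p^i_{\tau_j-}\big/\,\overline p_{\tau_j-}.
$$

*(v) A $\mathrm P$-local martingale that never jumps at the same time as $\overline N$ remains a local martingale under $\mathrm Q_k$. In particular, $\mathrm P$-Brownian motions remain Brownian motions.*

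The proof is in Appendix A.1. Condition (NE) is immediate if $\overline p$ is bounded on $[0,T]$, since $\xi^j_t$ is then bounded. For the standard construction of event times, it requires no moment bounds.

**Example 1.** (Time scaling) Let $h^j$ be the total intensity continued beyond $\tau_{j-1}$ as if no further event occurred, so that $\overline p=h^j$ on $[\tau_{j-1},\tau_j)$. Suppose that $\tau_j$ is determined by $\int_{\tau_{j-1}}^{\tau_j}h^j_s\,ds=\varepsilon_j$, where $\varepsilon_j$ is standard exponential and independent of $(\tau_{j-1},h^j)$. With $\Lambda^j_t=\int_{t\wedge\tau_{j-1}}^th^j_s\,ds$, we have $\xi^j_t=\varepsilon_j\wedge\Lambda^j_t$. Hence

$$
e^x\,\mathrm P(\xi^j_t>x)=\mathrm P(\Lambda^j_t>x)\longrightarrow\mathrm P(\Lambda^j_t=\infty).
$$

Here (NE) says exactly that $\Lambda^1,\dots,\Lambda^k$ do not explode before $T$. This covers the contagion model of [KS21, Section 5.1], where each $h^j$ is a finite linear combination of square-root diffusions.

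The companion result for exactly $k$ events also follows. Put $\widehat{\mathcal E}_k=\{\overline N_T=k\}$. Define $\widehat{\mathcal L}_k$ like $\mathcal L_k$ but with the integral taken over $[0,T]$, and let $\widehat{\mathrm Q}_k$ have $\mathrm P$-density $1_{\widehat{\mathcal E}_k}/\widehat{\mathcal L}_k$.

**Corollary 3.2.** *Assume (NE). If $k<n$, assume also that $\mathrm P(\xi^{k+1}_T>x)=o(e^{-x})$. Then (i)–(v) hold with $\widehat{\mathcal E}_k,\widehat{\mathcal L}_k,\widehat{\mathrm Q}_k$ in place of $\mathcal E_k,\mathcal L_k,\mathrm Q_k$.*

## 4. Necessity of the Non-Explosion Condition

Theorem 3.1 of [KS21] is stated without (NE). In that form it fails.

**Example 2.** (A bounded event time) Take $n=k=1$ and $T>1$. Let $T_1$ be uniform on $(0,1)$, with the augmented filtration generated by $N^1$. Set $X^1_t=1/(1-t)$ for $t<T_1$ and $X^1_t=e^{-t}$ for $t\ge T_1$. This process is positive and càdlàg, with $\mathrm E X^1_t\le2$ and $\mathrm E\int_0^\infty X^1_t\,dt\le2$. Since $1/(1-t)$ is the hazard rate of $T_1$, all assumptions of Section 2.1 hold. However, $\mathrm P(\mathcal E_1)=1$ and

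$$
\mathcal L_1=T\,(1-T_1)\,\frac1{1-T_1}=T .
$$

Thus $\mathrm Q_1=\mathrm P/T$ has mass $1/T$, contradicting (i). Normalizing does not restore (iii), because $\tau_1$ still lies in $(0,1)$.

More generally, the theorem fails whenever (NE) does.

**Proposition 4.1.** *(Necessary condition for unit mass) In the setting of Section 2.1, $\mathrm Q_k(\Omega)\le1$. If $\mathrm Q_k(\Omega)=1$, then (NE) holds.*

**Remark 4.2.** The step in [KS21] that fails is the assertion that the Poisson densities $\mathcal Z^j_\infty$ in its equation (12) have mean one whenever $\tau_n<\infty$. In Example 2, $\mathcal Z^j_\infty=e^{-T_1/j}/j$, which has mean $1-e^{-1/j}$. This concerns the way [GS22] is applied in [KS21]. We make no claim about the theorem of [GS22] under its own hypotheses.

## 5. Conclusion

The cIS theorem holds precisely under (NE), and then follows from one identity obtained by compensation and optional sampling. For models generated by time scaling from non-exploding intensities, the sampling scheme of [KS21] needs no change.

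## A. Proofs

**A.1. Proof of Theorem 3.1.**

*Step 1: the survival martingale.* Put $S^j_t=e^{\xi^j_t}1_{\{t<\tau_j\}}$. By (1), the process $1_{\{t\ge\tau_j\}}-\xi^j_t$ is a martingale. Since

$$
dS^j_t=-S^j_{t-}\,d\big(1_{\{t\ge\tau_j\}}-\xi^j_t\big),
$$

$S^j$ is a nonnegative local martingale. It equals $1$ on $[0,\tau_{j-1}]$.

For $x>0$, stop $S^j$ at $\rho=\inf\{s:\xi^j_s>x\}$. The stopped process is bounded by $e^x$, so it has mean one. On $\{\xi^j_t\le x\}$ we have $\rho\ge t$. On $\{\xi^j_t>x\}$ we have $\rho<t\wedge\tau_j$ and $S^j_\rho=e^x$. Therefore

$$
1=\mathrm E\big(S^j_t\,1_{\{\xi^j_t\le x\}}\big)+e^x\,\mathrm P(\xi^j_t>x). \tag{2}
$$

Letting $x\to\infty$ shows that (NE) is equivalent to $\mathrm E S^j_t=1$ for all $j\le k$ and $t<T$. So $S^1,\dots,S^k$ are martingales on $[0,T)$.

*Step 2: the identity.* Let $\Sigma=\{0<t_1<\dots<t_k\le T\}$, so that $\mathcal E_k=\{\boldsymbol\tau\in\Sigma\}$. Let $f\ge0$ be a bounded Borel function on $\mathbb R^k$ that vanishes outside $\Sigma$. Define

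$$
Z_t=\frac{k!}{T^k}\,\frac{\exp\big(\int_0^t\overline p_s\,ds\big)}{\prod_{l=1}^{\overline N_t}\overline p_{\tau_l-}},
\qquad
F_j(s)=\int_{(s,\infty)^{k-j}}f(\tau_1,\dots,\tau_j,t_{j+1},\dots,t_k)\,dt_{j+1}\cdots dt_k,
$$

with $F_k(s)=f(\boldsymbol\tau)$. We claim that, for $0\le j\le k$ and every stopping time $\nu\le\tau_k$,

$$
\boxed{\ \mathrm E\big(f(\boldsymbol\tau)/\mathcal L_k\mid\mathcal F_\nu\big)=Z_\nu\,F_j(\nu)\quad\text{on }\{\overline N_\nu=j\}.\ } \tag{3}
$$

We use downward induction on $j$. For $j=k$, we have $\nu=\tau_k$ on the event in question, and $Z_{\tau_k}=1/\mathcal L_k$.

Suppose that (3) holds for some $j\ge1$ and all $\nu$. Fix $\nu$ and a set $B\in\mathcal F_\nu$ on which $\overline N_\nu=j-1$. On $B$ we have $\tau_{j-1}\le\nu<\tau_j$, so $B\in\mathcal F_{\tau_j}$. Also, on $B$,

$$
Z_{\tau_j}=Z_{\tau_{j-1}}S^j_{\tau_j-}\big/\,\overline p_{\tau_j-},
\qquad
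Z_\nu=Z_{\tau_{j-1}}S^j_\nu .
$$

Let $\varphi(t)$ be $F_j(t)$ with the argument $\tau_j$ of $f$ replaced by $t$. Then $\varphi(\tau_j)=F_j(\tau_j)$. Because $f$ vanishes outside $\Sigma$, we also have $\int_s^\infty\varphi(t)\,dt=F_{j-1}(s)$, and $\varphi(t)=0$ for $t>T$. The process

$$
g_t=1_B\,1_{\{t>\nu\}}\,Z_{\tau_{j-1}}\,\varphi(t)
$$

is $\mathcal F_\nu\otimes\mathcal B(\mathbb R_+)$-measurable and vanishes on $[0,\nu]$, so it is predictable. All terms below are nonnegative, and

$$
\begin{aligned}
\mathrm E\big(1_Bf(\boldsymbol\tau)/\mathcal L_k\big)
&=\mathrm E\big(g_{\tau_j}S^j_{\tau_j-}/\,\overline p_{\tau_j-}\big)&&\text{by (3) at }\tau_j\\
&=\int_0^T\mathrm E\big(g_tS^j_t\big)\,dt&&\text{by (1)}\\
&=\int_0^T\mathrm E\big(g_tS^j_\nu\big)\,dt&&\text{by Step 1}\\
&=\mathrm E\big(1_BZ_\nu F_{j-1}(\nu)\big).
\end{aligned} \tag{4}
$$

The second equality uses that $g_tS^j_t$ vanishes outside $(\tau_{j-1},\tau_j)$. The third uses optional sampling, $\mathrm E(S^j_t\mid\mathcal F_\nu)=S^j_{t\wedge\nu}$, and that $g_t$ is $\mathcal F_\nu$-measurable and zero unless $\nu<t$. This proves (3) for $j-1$.

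*Step 3: the five statements.*

**(i) and (iii).** Take $\nu=0$ in (3). This gives

$$
\mathrm E^{\mathrm Q_k}f(\boldsymbol\tau)=\frac{k!}{T^k}\int_\Sigma f .
$$

The measure $\mathrm Q_k$ is carried by $\{\boldsymbol\tau\in\Sigma\}$, and $\Sigma$ has volume $T^k/k!$. So $\mathrm Q_k$ has mass one and $\boldsymbol\tau$ is uniform on $\Sigma$, which is the law of the uniform order statistics.

**(ii).** Since $0<\mathcal L_k<\infty$ almost surely, $\mathrm E^{\mathrm Q_k}(\mathcal L_k)=\mathrm E(1_{\mathcal E_k})$.

**(iv).** Write $\pi=p^i_{\tau_j-}/\overline p_{\tau_j-}$. Apply the first formula in (1) to $H_t$ and the second to $H_t\,p^i_{t-}/\overline p_{t-}$. The right sides agree, so $\mathrm E(H_{\tau_j}1_{\{I_j=i\}})=\mathrm E(H_{\tau_j}\pi)$ for every predictable $H\ge0$. Hence $\mathrm P(I_j=i\mid\mathcal F_{\tau_j-})=\pi$.

Now take $\nu=\tau_j$ in (3). The variable $Z_{\tau_j}F_j(\tau_j)$ is $\mathcal F_{\tau_j-}$-measurable, being a function of $\int_0^{\tau_j}\overline p_s\,ds$ and of $\tau_l,\overline p_{\tau_l-}$ for $l\le j$. So for $B\in\mathcal F_{\tau_j-}$,

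$$
\mathrm E^{\mathrm Q_k}\Big(1_Bf(\boldsymbol\tau)\big(1_{\{I_j=i\}}-\pi\big)\Big)
=\mathrm E\Big(1_BZ_{\tau_j}F_j(\tau_j)\big(1_{\{I_j=i\}}-\pi\big)\Big)=0 .
$$

Choose $f=1_{C\cap\Sigma}$ with $C$ Borel. The sets $B\cap\{\boldsymbol\tau\in C\}$ include $\Omega$, are closed under intersection, and generate $\mathcal F_{\tau_j-}\vee\sigma(\boldsymbol\tau)=\mathcal H_{\tau_j-}$. Thus $\mathrm Q_k(I_j=i\mid\mathcal H_{\tau_j-})=\pi$.

**(v).** Take $f=1_\Sigma$ and $\nu=t\wedge\tau_k$ in (3). Since $1_{\mathcal E_k}/\mathcal L_k$ is $\mathcal F_{\tau_k}$-measurable, the density martingale $D_t=\mathrm E(1_{\mathcal E_k}/\mathcal L_k\mid\mathcal F_t)$ is

$$
D_t=Z_t\,\frac{(T-t)_+^{\,k-\overline N_t}}{(k-\overline N_t)!}\quad\text{for }t<\tau_k,
\qquad
D_t=\frac{1_{\mathcal E_k}}{\mathcal L_k}\quad\text{for }t\ge\tau_k .
$$

This process is càdlàg, has finite variation, and jumps only when $\overline N$ does.

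Let $M$ be as in (v), and subtract $M_0$ so that it starts at zero. Since $\Delta M\,\Delta D=0$, the product $MD$ is a $\mathrm P$-local martingale. Let $\rho_m\uparrow\infty$ localize it. For each bounded stopping time $\nu\le\rho_m$, the variable $M_\nu D_\nu$ is $\mathrm P$-integrable, and

$$
\mathrm E^{\mathrm Q_k}(M_\nu)=\mathrm E(M_\nu D_\nu)=0 .
$$

So $M$ stopped at $\rho_m$ is a $\mathrm Q_k$-martingale. As $\mathrm Q_k\ll\mathrm P$, we also have $\rho_m\uparrow\infty$ under $\mathrm Q_k$, which proves the first assertion.

For a Brownian motion $W$, apply this to the continuous martingales $W^a_t$ and $W^a_tW^b_t-\delta_{ab}t$, and use Lévy's characterization. ∎

**A.2. Proof of Corollary 3.2.** If $k=n$, the two events coincide and the two weights agree on them. Let $k<n$. By (2), $S^{k+1}$ is a martingale on $[0,T]$. It equals $1$ up to $\tau_k$, and

$$
1_{\widehat{\mathcal E}_k}/\widehat{\mathcal L}_k=D_{\tau_k}S^{k+1}_T .
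$$

Conditioning on $\mathcal F_{\tau_k}$ shows that $\widehat{\mathrm Q}_k=\mathrm Q_k$ on $\mathcal F_{\tau_k}$. This gives (i), (iii) and (iv). Part (ii) is the same cancellation as before.

Conditioning on $\mathcal F_{t\vee\tau_k}$ and then on $\mathcal F_t$ shows that the density martingale is $D_tS^{k+1}_{t\wedge T}$. It has finite variation and jumps only with $\overline N$, so the proof of (v) applies unchanged. ∎

**A.3. Proof of Proposition 4.1.** Use the notation of A.1 with $f=1_\Sigma$, and set $m_j=\mathrm E\big(Z_{\tau_j}F_j(\tau_j)\big)$. Then $m_0=1$ and $m_k=\mathrm Q_k(\Omega)$.

Define $g$ with $\nu=\tau_{j-1}$ and $B=\Omega$. The second equality in (4) does not use (NE), so $m_j=\int_0^T\mathrm E(g_tS^j_t)\,dt$. Also $m_{j-1}=\int_0^T\mathrm E(g_t)\,dt$. Because $S^j$ is a supermartingale equal to $1$ up to $\tau_{j-1}$,

$$
\mathrm E\big(S^j_t\mid\mathcal F_{\tau_{j-1}}\big)\le1 . \tag{5}
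$$

Hence $1=m_0\ge m_1\ge\dots\ge m_k$.

Suppose that $m_k=1$, so that all the $m_j$ are equal. For $t<T$ we have $g_t>0$ on $\{\tau_{j-1}<t\}$. So for almost every $t<T$, equality holds in (5) almost surely on that event. On its complement, $S^j_t=1$.

Thus $\mathrm ES^j_t=1$ for almost every $t<T$. Since this mean is nonincreasing in $t$ and starts at $1$, it equals $1$ for every $t<T$. By (2), this is (NE). ∎
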